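# SHARP DIMENSION-FREE BIAS BOUNDS FOR LOCAL SOLUTIONS OF ROBUST REGRESSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yohai and Zamar showed that residual admissible regression estimates have maximum bias of order at least $\sqrt\epsilon$, and found the M-estimate with the best trade-off between the coefficient of $\sqrt\epsilon$ and the variance. Their lower bounds concern global minimizers. We prove lower bounds for every local solution, even one chosen with knowledge of the true parameter.

At the Gaussian model with $p$ carriers, consider the worst-case distance from the true parameter to the nearest fit that is locally admissible or is a fixed point of residual reweighting. For every $\epsilon<1$, this distance converges as $p\to\infty$ to
$$\{\exp(\sqrt{2\pi e}\,\epsilon/(1-\epsilon))-1\}^{1/2}.$$
For $\epsilon\le1/5$, equivariant estimates achieve this bound to any accuracy in every dimension. For one bounded monotone loss with known scale, the corresponding limit is the maximum bias of the global minimizer.

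For smooth symmetric unimodal errors and carriers with second moments, the Yohai–Zamar score solves Hampel's problem among all bounded monotone losses and all rules for choosing a root, when the sensitivity bound must hold in all dimensions. For Lipschitz scores that are concave on a bounded support, including the Yohai–Zamar score for normal errors, no rule lowers the sensitivity in any dimension. For some other scores and $p=1$, the best root lowers it by an arbitrarily large factor.

*AMS subject classifications:* Primary 62F35, Secondary 62J05.

*Key Words:* Maximum bias, multiple roots, reweighted least squares, local admissibility, Hampel's problem.

---

**1. Introduction.** Let $H_0$ be the distribution of $(\mathbf x,y)\in R^{p+1}$ under the linear model $y=\theta_0'\mathbf x+u$, where $\mathbf x\sim G_0$ and $u\sim F_0$ are independent. We choose coordinates in which $\theta_0=0$ and $\mathrm E\,\mathbf{xx}'=I$. For $0<\epsilon<1$, let $\mathcal H_\epsilon$ be the set of distributions $(1-\epsilon)H_0+\epsilon H^*$ with $H^*$ arbitrary. The maximum bias of a functional $\mathbf T$ and its generalized contamination sensitivity are
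$$B_{\mathbf T}(\epsilon)=\sup_{H\in\mathcal H_\epsilon}\|\mathbf T(H)\|,\qquad \gamma(\mathbf T)=\liminf_{\epsilon\to0}B_{\mathbf T}(\epsilon)/\sqrt\epsilon .$$
We write $r_\theta=y-\theta'\mathbf x$ and $F_{H,\theta}(v)=\mathrm P_H(|r_\theta|\le v)$.

An M-estimate with general scale minimizes
$$J_H(\theta,s)=\mathrm E_H\,\rho(r_\theta/s)\tag{1.1}$$
at $s=s(H)$, where $\rho$ is bounded and $s(H_0)=1$. With $\psi=\rho'$, its estimating equation is
$$\mathrm E_H\,\psi(r_\theta/s)\,\mathbf x=0.\tag{1.2}$$
Let $f_0$ be the error density. Yohai and Zamar (1992, 1997) proved, under regularity conditions, that the global minimizer of (1.1) has sensitivity
$$\gamma^{**}(\rho)=\{2\rho(\infty)/\lambda\}^{1/2},\qquad\lambda=2\int_0^\infty|f_0'|\,d\rho .$$
They showed that the variance $V(\psi)=\mathrm E\psi^2(u)/\lambda^2$ is minimized, subject to a bound on $\gamma^{**}$, by the odd functions
$$\psi_\beta(v)=(|f_0'(v)|-\beta)^+/f_0(v),\qquad v>0,\quad 0<\beta<\max|f_0'|.\tag{1.3}$$
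They also studied residual admissible estimates, for which, roughly, no other fit has stochastically smaller absolute residuals. The least sensitivity in this class is that of the best jump function, $\gamma_0=(\max|f_0'|)^{-1/2}$. Results for fixed $\epsilon$ were obtained by Martin, Yohai and Zamar (1989), Yohai and Zamar (1993), Berrendero and Zamar (2001), Svarc, Yohai and Zamar (2002) and Berrendero, Mendes and Tyler (2007).

These lower bounds compare the true parameter with a fit at some distance from it. The least favorable contamination is a remote point mass. If $\psi$ has bounded support, such a point mass leaves a local minimum of (1.1) exactly at $\theta_0$, so it gives no lower bound for local solutions.

Local solutions are what reweighting and concentration algorithms return; see Yohai (1987), Salibián-Barrera and Yohai (2006) and Rousseeuw and Van Driessen (2006). One might hope to gain by choosing among them, for example by starting from an estimate with bias $O(\epsilon)$, such as those of Maronna and Yohai (1993). Loh (2017) proved that stationary points near $\theta_0$ behave well when $\theta_0$ is a stationary point of the population loss, but arbitrary contamination destroys that hypothesis. We know of no earlier sharp bound for the bias of the best local solution.

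In Section 2 we construct a contamination that removes all local solutions from a ball. In Section 3 we use it to find, at the Gaussian model and for fixed $\epsilon$, the limit as $p\to\infty$ of the bias of the best local solution. In Section 4 we treat more general $F_0$ and $G_0$ as $\epsilon\to0$. There we show that the order $\sqrt\epsilon$ persists for every $p$, that the constants $\gamma^{**}(\rho)$ and $\gamma_0$ persist as $p\to\infty$, and that $\gamma^{**}(\rho)$ persists for every $p$ for a class of concave scores. Section 5 gives numerical values.

**2. Stationary fits and a least favorable contamination.** We use the following assumptions.

**A.1.** $F_0$ has an even, continuously differentiable density $f_0$, with $f_0'<0$ on $(0,\infty)$ and $f_0'(v)\to0$ as $v\to\infty$.

**A.2.** Under $H_0$, $\mathbf x$ and $u$ are independent and $\mathrm E\,\mathbf{xx}'=I$.

**A.3.** $\rho$ is even, lower semicontinuous, nondecreasing on $[0,\infty)$ and continuous at $0$, with $\rho(0)=0<\rho(\infty)<\infty$.

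DEFINITION 2.1. A vector $\theta$ is *locally admissible* at $H$ if some neighborhood of $\theta$ contains no $\mathbf t$ with $F_{H,\mathbf t}(v)>F_{H,\theta}(v)$ for all $v>0$.

It is a *reweighting fixed point* if $\mathrm E_H\psi(r_\theta)\mathbf x$ exists and is zero for some odd measurable $\psi$ with $\psi\ge0$ on $(0,\infty)$ and $\mathrm P_H(\psi(r_\theta)\ne0)>0$. The function $\psi$ may depend on $H$ and $\theta$.

A vector with either property is a *stationary fit*. The set of stationary fits is denoted by $\mathcal S(H)$.

The second property covers fixed points of weighted least squares with any nonnegative weights $w(|r_\theta|)$, however they are tuned to the data. When the residual distributions are continuous, the first property covers the local minimizers of the S-, least quantile and least trimmed squares criteria. The definition does not cover estimates that downweight $\mathbf x$, or iterations stopped before convergence.

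For a given loss, let $\mathcal S_\rho(H,s)$ consist of the local minimizers of (1.1) and, if $\rho$ is absolutely continuous, the solutions of (1.2).

Our outliers lie on one hyperplane and have very ill-conditioned carriers:
$$\mathbf x=e^UD\mathbf Z,\qquad y=\theta^{*\prime}\mathbf x.\tag{2.1}$$
Here $D$ is a positive diagonal matrix, $U$ is uniform on an interval, and $\mathbf Z$ is an independent standard normal or standard spherical Cauchy vector. Let $\Gamma$ be the distribution function of $|Z_1|$, and put
$$\chi_A(v)=\Gamma(Av)-\Gamma(v/A),\qquad A>1.$$
As $A\to\infty$, $\chi_A$ increases to $1$, uniformly on compact subsets of $(0,\infty)$. This gives the following fact.

**(D)** If $0\le q\le1$, and $q\le\chi_{A_0}$ outside a compact subset of $(0,\infty)$ for some $A_0$, then for each $\eta>0$ we have $q\le(1+\eta)\chi_A$ on $(0,\infty)$ for all large $A$.

The next lemma says that from every point of a ball one can move so as to gain outlier mass at all residual levels at once, at a controlled cost in $\|\theta\|$.

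LEMMA 2.1. *Let $a>0$, $A>1$, and let $\omega$ be positive and continuous on $[0,a]$. There are positive numbers $M_p$ with*
$$\limsup_{p\to\infty}M_p\le\int_0^at\,\omega(t)\,dt$$
*such that the following holds. For each $p$ and either choice of $\mathbf Z$, there are a distribution $H^*$ of the form (2.1), with $\|\theta^*\|>a$, and a continuous vector field $\mathbf n$, such that for all $\|\theta\|\le a$:*

*(i) $\nabla_\theta F_{H^*,\theta}(v)=c(\theta,v)\,\mathbf n(\theta)$, where $\chi_A(v)\le c(\theta,v)\le1$ for all $v>0$;*

*(ii) there is a vector $\mathbf d$ with $\mathbf n(\theta)'\mathbf d=1$ and $\omega(\|\theta\|)\,\theta'\mathbf d\le M_p$.*

*If $a=1$ and $\omega\equiv1$, one may take $M_p=1/(2k_p^2(A))$, where*
$$k_p(A)=\frac p{p+1}\left(1+\sqrt{\frac{\log\{2(p+1)A^2\}}{2p}}\right)^{-1}.\tag{2.2}$$

PROOF. Fix $b>a$ and $\delta>0$. Extend $\omega$ by the value $\omega(a)$ on $[a,b]$, and put $\Omega=\int_0^bt\omega(t)dt$. Define $0=t_0<\dots<t_p=b$ by $\int_0^{t_j}t\omega(t)dt=j\Omega/p$, and let
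$$\theta_j^*=(t_j^2-t_{j-1}^2)^{1/2},\qquad D_{jj}=e^{-\delta j/2},\qquad N(\theta)=\|D(\theta^*-\theta)\|.$$
Then $\|\theta^*\|=b$. On the ball $\|\theta\|\le a$ we have $N_-\le N\le N_+$, with $N_-=(b-a)e^{-\delta p/2}$ and $N_+=2b$. Take $U$ uniform on $[-\log(AN_+),\log(A/N_-)]$, an interval of length
$$\ell=\delta p/2+\log\{2bA^2/(b-a)\}.$$

Under $H^*$, $|r_\theta|$ is distributed as $e^UN(\theta)|Z_1|$. Differentiating $\mathrm E\,\Gamma(ve^{-U}/N)$ with respect to $\log N$ gives (i), with
$$\mathbf n=-\ell^{-1}\nabla\log N,\qquad c=\Gamma(vAN_+/N)-\Gamma(vN_-/(AN)).$$

To prove (ii), suppose first that $\theta\ne0$ and that the nonzero vector $\mathbf n(\theta)$ is not a positive multiple of $\theta$. Then a positive multiple $\mathbf d$ of $\mathbf n/\|\mathbf n\|-\theta/\|\theta\|$ satisfies $\mathbf n'\mathbf d=1$ and $\theta'\mathbf d<0$.

In the remaining cases take $\mathbf d=\ell(\theta^*-\theta)$. Then $\mathbf n'\mathbf d=1$ by homogeneity of the norm, and (ii) is clear if $\theta=0$. Otherwise $D^2(\theta^*-\theta)=e^{-\delta z}\theta$ for some real $z$. With $w(t)=1/(1+e^{-t})$, this says
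$$\theta_j=\theta_j^*\,w(\delta(z-j)),\qquad 1\le j\le p.\tag{2.3}$$
By the mean value theorem, $\theta_j^{*2}=2\Omega/(p\,\omega(\tau_j))$ for some $\tau_j\in[t_{j-1},t_j]$. Since $w(1-w)=w'$,
$$\omega(\|\theta\|)\,\theta'\mathbf d=\frac{2\Omega\ell}p\sum_{j=1}^p\frac{\omega(\|\theta\|)}{\omega(\tau_j)}\,w'(\delta(z-j)).\tag{2.4}$$
The function $w'$ is a unimodal density with maximum $1/4$, so
$$\sum_jw'(\delta(z-j))\le1/\delta+1/4.\tag{2.5}$$

Now let $p\to\infty$ with $b$ and $\delta$ fixed. We have
$$\max_i\theta_i^{*2}=O(1/p),\qquad t_j^2=\sum_{i\le j}\theta_i^{*2},\qquad |w^2(\delta(z-i))-1_{\{i\le z\}}|\le2e^{-\delta|z-i|}.$$
Hence the point (2.3) satisfies
$$\big|\,\|\theta\|^2-\tau_j^2\,\big|\le C(1+|z-j|)/p,$$
with $C$ independent of $p$, $z$ and $j$. The ratios in (2.4) are bounded, and by this inequality they tend to $1$ uniformly over $|z-j|\le K$, for each $K$. The other terms of the sum contribute $O(e^{-\delta K})$. Since $\ell/p\to\delta/2$, (2.5) shows that the supremum of (2.4) over $z$ has upper limit at most $\Omega(1+\delta/4)$.

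Let $M_p$ be this supremum, with $(b,\delta)$ chosen for each $p$ to bring it within $1/p$ of its infimum. As $b-a$ and $\delta$ can be arbitrarily small, the bound on $\limsup M_p$ follows.

If $a=1$ and $\omega\equiv1$, take $b=1+1/p$ and put $\Lambda=\log\{2(p+1)A^2\}$. By (2.5), the quantity (2.4) is at most
$$\frac{b^2}2\Big(1+\frac\delta4\Big)\Big(1+\frac{2\Lambda}{\delta p}\Big).$$
The choice $\delta=(8\Lambda/p)^{1/2}$ gives (2.2). ∎

REMARK 2.1. The curve (2.3) is a ridge trace in the sense of Hoerl and Kennard (1970). Along it the coordinates of $\theta^*$ are fitted one after another. The loss of the outliers therefore falls gradually as $\|\theta\|$ grows, whereas the loss of a remote point mass falls all at once.

LEMMA 2.2. *Assume A.1 and A.2. Let $H=(1-\epsilon)H_0+\epsilon H^*$ with $H^*$ of the form (2.1), and let $\theta\ne\theta^*$.*

*(a) If, for some $\mathbf d$, we have $\mathbf d'\nabla F_{H,\mathbf t}(v)>0$ for all $v>0$ and all $\mathbf t$ near $\theta$, then $\theta\notin\mathcal S(H)$.*

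*(b) If A.3 holds and $\int_0^\infty\nabla F_{H,\theta}(sv)\,d\rho(v)\ne0$, then $\theta\notin\mathcal S_\rho(H,s)$.*

PROOF. We first show that for odd $\psi$,
$$\mathrm E_H\psi(r_\theta)\mathbf x=\int_0^\infty\psi(v)\,\nabla F_{H,\theta}(v)\,dv\tag{2.6}$$
whenever the left side exists. For $H_0$ this follows from Fubini's theorem and
$$\nabla F_{H_0,\theta}(v)=\mathrm E\,[f_0(v+\theta'\mathbf x)-f_0(v-\theta'\mathbf x)]\,\mathbf x.\tag{2.7}$$
For $H^*$, the component of $\mathbf Z$ orthogonal to $D(\theta^*-\theta)$ contributes nothing, by symmetry. The left side of (2.6) is therefore $-\mathrm E[r_\theta\psi(r_\theta)]\nabla\log N$. Since $F_{H^*,\theta}(v)$ is a function of $v/N(\theta)$, its gradient is $-v\,\partial_vF_{H^*,\theta}(v)\nabla\log N$, and the right side has the same value.

In case (a), $F_{H,\theta+h\mathbf d}>F_{H,\theta}$ on $(0,\infty)$ for all small $h>0$. Moreover, (2.6) gives $\mathbf d'\mathrm E_H\psi(r_\theta)\mathbf x>0$ for every $\psi$ allowed in Definition 2.1.

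In case (b), write $J_H(\theta,s)=\int_0^\infty\{1-F_{H,\theta}(sv)\}d\rho(v)$. The gradient of $F_{H,\theta}(v)$ is locally bounded in $\theta$, uniformly in $v$. Hence the integral in (b) equals $-\nabla J_H(\theta,s)$, and $\theta$ is not a local minimizer. By (2.6), the left side of (1.2), if it exists, is $s$ times the same integral. ∎

**3. Exact bounds at the Gaussian model.** In this section $H_0=N(0,I_{p+1})$ and $\mathbf Z$ is normal, so $\Gamma=2\Phi-1$. Put
$$\sigma(t)=\sqrt{1+t^2},\qquad g(z)=2z\varphi(z),\qquad g_0=\max g=g(1)=\sqrt{2/(\pi e)}.$$
With $\sigma=\sigma(\|\theta\|)$,
$$F_{H_0,\theta}(v)=\Gamma(v/\sigma),\qquad\nabla F_{H_0,\theta}(v)=-g(v/\sigma)\,\theta/\sigma^2.\tag{3.1}$$
Define $B_{\rm loc}(\epsilon)$ by $g_0\log\sigma(B_{\rm loc})=\epsilon/(1-\epsilon)$, that is,
$$B_{\rm loc}(\epsilon)=\left\{\exp\left(\frac{\sqrt{2\pi e}\;\epsilon}{1-\epsilon}\right)-1\right\}^{1/2}.$$

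THEOREM 3.1. *Let $H_0=N(0,I_{p+1})$ and $0<\epsilon<1$.*

*(a) If $0<a<B_{\rm loc}(\epsilon)$, then for all sufficiently large $p$ there is $H\in\mathcal H_\epsilon$ with no stationary fit in the ball $\|\theta\|<a$.*

*(b) If $a>B_{\rm loc}(\epsilon)$, then for every $p$, every $H\in\mathcal H_\epsilon$ has a locally admissible fit in that ball. Consequently*
$$\lim_{p\to\infty}\ \sup_{H\in\mathcal H_\epsilon}\ \inf_{\theta\in\mathcal S(H)}\|\theta\|=B_{\rm loc}(\epsilon).$$

*(c) Let $\epsilon\le1/5$ and $a>B_{\rm loc}(\epsilon)$. There is a regression, scale and affine equivariant rule, depending on $\epsilon$ and $a$ and defined on the $\epsilon$-neighborhoods of all nondegenerate centered Gaussian models, whose values are locally admissible. For every $p$ its maximum bias is at most $a$, however ties are resolved.*

PROOF. (a) Take $\omega(t)=g_0/(1+t^2)$. Then $\Omega_a=\int_0^at\omega(t)dt=g_0\log\sigma(a)$ is less than $\epsilon/(1-\epsilon)$. Choose $\eta>0$ with $(1+\eta)^2\Omega_a<\epsilon/(1-\epsilon)$, and let
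$$q(v)=\max\{g(v/\sigma)/g_0:\ 1\le\sigma\le\sigma(a)\}.$$
As $v\to0$, we have $q(v)=O(v)$ and $\chi_A(v)\sim2\varphi(0)(A-1/A)v$. As $v\to\infty$, we have $q(v)=o(\chi_A(v))$ if $A>\sigma(a)$. By (D), we can fix $A$, independent of $p$, with $q\le(1+\eta)\chi_A$.

Apply Lemma 2.1 with $p$ so large that $M_p\le(1+\eta)\Omega_a$. Let $\|\theta\|<a$ and let $\mathbf d$ be as in (ii). By (i) and (3.1), for all $v>0$ and all $\mathbf t$ near $\theta$,
$$\mathbf d'\nabla F_{H,\mathbf t}(v)\ge\chi_A(v)\left[\epsilon\,\mathbf n(\mathbf t)'\mathbf d-(1-\epsilon)(1+\eta)\,\omega(\|\mathbf t\|)\,(\mathbf t'\mathbf d)^+\right].$$
The bracket is continuous in $\mathbf t$ and positive at $\mathbf t=\theta$. Lemma 2.2(a) completes the proof of (a).

(b) We use a maximal element construction of the kind familiar from Ekeland (1974). Fix a norm $|\cdot|_*$, a step length $h>0$ and a starting point $\mathbf t_0$. Let
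$$Q(\mathbf t)=\mathrm E_He^{-|r_{\mathbf t}|}=\int_0^\infty e^{-v}F_{H,\mathbf t}(v)\,dv,$$
and let $\mathbf t_{k+1}$ maximize $Q$ over
$$C_k=\{\mathbf t:\ |\mathbf t-\mathbf t_k|_*\le h,\ \ F_{H,\mathbf t}\ge F_{H,\mathbf t_k}\text{ on }(0,\infty)\}.$$
The maximum exists because $Q$ is continuous and $F_{H,\mathbf t}(v)$ is upper semicontinuous in $\mathbf t$, which makes $C_k$ compact.

Every accumulation point $\bar{\mathbf t}$ of this sequence is locally admissible. Indeed, semicontinuity gives $F_{H,\bar{\mathbf t}}\ge F_{H,\mathbf t_k}$, and hence $Q(\bar{\mathbf t})\ge Q(\mathbf t_k)$, for all $k$. Suppose that $|\mathbf t-\bar{\mathbf t}|_*<h/2$ and $F_{H,\mathbf t}\ge F_{H,\bar{\mathbf t}}$, with strict inequality somewhere. Then $\mathbf t\in C_k$ for some $k$, so $Q(\mathbf t_{k+1})\ge Q(\mathbf t)>Q(\bar{\mathbf t})$, a contradiction.

It remains to bound the sequence. Suppose its steps have Euclidean length at most $h'$, and put
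$$l_k=\log\sigma(\|\mathbf t_k\|),\qquad m_k=\frac\epsilon{1-\epsilon}\,F_{H^*,\mathbf t_k}(e^{l_k}).$$
Then $|l_{k+1}-l_k|\le h'$. Let $i<j$ be consecutive indices at which $l_k$ reaches a new strict maximum, counting $0$ as the first. Then $\Delta=l_j-l_i\in(0,h']$. Evaluating $F_{H,\mathbf t_j}\ge F_{H,\mathbf t_i}$ at $v=e^{l_j}$ gives $\Gamma(1)+m_j\ge\Gamma(e^\Delta)+m_i$. Therefore
$$m_j-m_i\ge\int_0^\Delta g(e^z)\,dz\ge g(e^{h'})\,\Delta.$$
Summing over these pairs of indices,
$$\frac\epsilon{1-\epsilon}\ge m_0+g(e^{h'})\big(\sup_kl_k-l_0\big).$$
Consequently, if
$$m_0\ge g_0\,l_0,\tag{3.2}$$
then $g(e^{h'})\sup_kl_k\le\epsilon/(1-\epsilon)$. Since $g(e^{h'})\to g_0$ as $h'\to0$, we get $\sup_k\|\mathbf t_k\|<a$ once $h'$ is small in terms of $a$ and $\epsilon$. Condition (3.2) holds for $\mathbf t_0=0$, and this proves (b).

(c) We need a starting point that satisfies (3.2) and is computed from $H$ alone. Let $P_{\theta,s,\Sigma}$ be the model with $\mathbf x\sim N(0,\Sigma)$ and independent $y-\theta'\mathbf x\sim N(0,s^2)$. Call it feasible if $H\ge(1-\epsilon)P_{\theta,s,\Sigma}$ as measures. The model $H_0$ is feasible. Every feasible $P$ satisfies
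$$P(E)-H_0(E)\le\frac\epsilon{1-\epsilon}H^*(E)\le\frac14\qquad\text{for all events }E.\tag{3.3}$$

Applied to one-dimensional projections, (3.3) confines the eigenvalues of the covariance matrix of $P$ to a fixed compact subset of $(0,\infty)$. Feasibility is a closed condition, so there is a feasible $P=P_{\theta,s,\Sigma}$ with smallest $s$, and $s\le1$. The rule runs the construction in (b) from $\mathbf t_0=\theta$, with $|\mathbf t|_*=(\mathbf t'\Sigma\mathbf t)^{1/2}/s$, and returns an accumulation point. Each step is equivariant, and we may take $h'=Ch$ with an absolute constant $C$.

To verify (3.2), assume $b=\|\theta\|>0$, and put $\sigma=\sigma(b)$, $X=\theta'\mathbf x/b$ and $r=r_\theta$. Under $P$, $r\sim N(0,s^2)$ is independent of $X$. Under $H_0$, $r/\sigma$ is standard normal and
$$\mathrm P(rX>0\mid r)=\Phi(-b|r|/\sigma),\qquad\mathrm P(rX>0)=\tfrac12-\tfrac1\pi\arctan b.$$
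Thus (3.3) with $E=\{rX>0\}$ gives $b\le1$. With $E=\{rX>0,\ |r|\le\sigma\}$ it gives
$$m_0\ge\tfrac12\{\Gamma(\sigma)-\Gamma(1)\}+2\int_0^1\varphi(z)\{\Phi(bz)-\tfrac12\}\,dz.$$
The first term is at least $\frac12g(\sqrt2)\,l_0>0.20\,l_0$. The second is concave in $b$, vanishes at $0$, and equals $(\Phi(1)-\frac12)^2>0.116$ at $b=1$. It is therefore at least $0.116\,b$. Since $\log(1+b^2)$ is convex on $[0,1]$, we have $l_0\le b(\log2)/2$, so the second term exceeds $0.33\,l_0$. As $g_0<0.49$, (3.2) follows. ∎

We now fix the loss and take the scale as known. Let $R_\rho(t)=\mathrm E\,\rho(\sigma(t)u)$, a strictly increasing function of $t\ge0$, and put
$$B_\rho(\epsilon)=\sup\{t:\ R_\rho(t)-R_\rho(0)<\rho(\infty)\,\epsilon/(1-\epsilon)\}\in(0,\infty].$$
This is the classical expression for the maximum bias of the global minimizer; see Martin, Yohai and Zamar (1989).

THEOREM 3.2. *Let $H_0=N(0,I_{p+1})$, let A.3 hold and let $0<\epsilon<1$. Then*
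$$\lim_{p\to\infty}\ \sup_{H\in\mathcal H_\epsilon}\ \inf_{\theta\in\mathcal S_\rho(H,1)}\|\theta\|=B_\rho(\epsilon).$$

PROOF. Suppose $B_\rho(\epsilon)$ is finite. If $\|\theta\|>B_\rho(\epsilon)$, then
$$J_H(\theta,1)>(1-\epsilon)R_\rho(0)+\epsilon\rho(\infty)\ge J_H(0,1).$$
By Fatou's lemma $J_H(\cdot,1)$ is lower semicontinuous, so it has a global minimizer of norm at most $B_\rho(\epsilon)$. This proves the upper bound for every $p$.

For the lower bound, let $0<a<B_\rho(\epsilon)$ and take
$$\omega(t)=\sigma(t)^{-2}\int_0^\infty g(v/\sigma(t))\,d\rho(v).$$
This function is positive and continuous, and $t\omega(t)=R_\rho'(t)$. Choose $A$ so that
$$\epsilon\int\chi_A\,d\rho>(1-\epsilon)\{R_\rho(a)-R_\rho(0)\}.$$
With $H^*$ and $\mathbf d$ from Lemma 2.1, we have for all $\|\theta\|\le a$
$$\int_0^\infty\mathbf d'\nabla F_{H,\theta}(v)\,d\rho(v)\ge\epsilon\int\chi_A\,d\rho-(1-\epsilon)M_p.$$
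The right side is positive for large $p$, and Lemma 2.2(b) applies. ∎

REMARK 3.1. The contaminations in this section have moments of all orders. Suppose $\psi$ is bounded and continuous. Then the uniform strong law shows that, almost surely, the estimating equation of a sufficiently large sample from the last $H$ has no root in $\|\theta\|\le a$.

**4. The generalized contamination sensitivity of the best root.** We return to general $F_0$ and $G_0$, and add two assumptions.

**A.4.** $\sup_{H\in\mathcal H_\epsilon}|s(H)-1|\to0$ as $\epsilon\to0$.

**A.5.** $f_0''$ is bounded and continuous, and $vf_0'(v)\to0$ as $v\to\infty$.

LEMMA 4.1. *Under A.1 and A.2, as $\theta\to0$,*
$$\nabla F_{H_0,\theta}(v)=-2|f_0'(v)|\,\theta+o(\|\theta\|)\tag{4.1}$$
*uniformly in $v>0$. If A.5 also holds, the remainder is $\mu(v)\,o(\|\theta\|)$ uniformly in $v$, where $\mu(v)=\min(v,1/v)$.*

PROOF. Let
$$e(v,z)=f_0(v+z)-f_0(v-z)-2zf_0'(v)=\int_0^z\{f_0'(v+t)+f_0'(v-t)-2f_0'(v)\}\,dt.$$
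By (2.7), the remainder is $\mathrm E\,e(v,\theta'\mathbf x)\mathbf x$. Since $f_0'$ is bounded and uniformly continuous, $\sup_v|e(v,z)|/|z|$ is bounded and tends to $0$ with $z$. Dominated convergence and A.2 give (4.1).

For the second claim we check the same two properties for $\sup_v|e(v,z)|/(|z|\mu(v))$.

If $v\le1$, the integrand equals $\int_{-v}^v\{f_0''(t+w)-f_0''(w)\}dw$, and we use the boundedness and continuity of $f_0''$.

If $v>1$ and $|z|\le v/2$, the ratio is at most $2\sup_{|t|\le|z|}v|f_0'(v+t)-f_0'(v)|$. This is bounded and tends to $0$ with $z$, uniformly in $v$, because $f_0'$ is continuous and $vf_0'(v)\to0$.

If $v>1$ and $|z|>v/2$, which cannot happen for small $z$, the ratio is at most $2f_0(0)+2v|f_0'(v)|$. ∎

THEOREM 4.1. *Assume A.1 and A.2.*

*(a) Suppose that A.3 and A.4 hold, and that $\mathbf T(H)\in\mathcal S_\rho(H,s(H))$ on $\mathcal H_\epsilon$ for small $\epsilon$. Then, with $\mathbf Z$ normal,*
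$$\gamma(\mathbf T)\ge\gamma^{**}(\rho)\ \sup_{A>1}\ k_p(A)\left\{\frac1{\rho(\infty)}\int_0^\infty\chi_A\,d\rho\right\}^{1/2}.$$
*The supremum is positive, depends only on $p$ and $\rho$, and tends to $1$ as $p\to\infty$.*

*(b) Suppose that A.5 holds, and that $\mathbf T(H)\in\mathcal S(H)$ on $\mathcal H_\epsilon$ for small $\epsilon$. Then $\gamma(\mathbf T)\ge\kappa_p\gamma_0$, where $\kappa_p$ is positive, depends only on $p$ and $F_0$, and tends to $1$ as $p\to\infty$.*

PROOF. Fix $p$, $A>1$, $\eta>0$ and $\gamma>0$. Apply Lemma 2.1 with $a=1$ and $\omega\equiv1$. By (ii) and compactness, there is a finite set of vectors which contains, for each $\|\tau\|\le1$, a vector $\mathbf d$ with
$$\mathbf n(\tau)'\mathbf d>1,\qquad\tau'\mathbf d<(1+\eta)/(2k_p^2(A)).\tag{4.2}$$
Put $R=\gamma\sqrt\epsilon$. Contaminate $H_0$ by the law of $(\mathbf x/R,y)$ under $H^*$, which is again of the form (2.1). By (i) and (4.1), at $\theta=R\tau$,
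$$\frac R\epsilon\nabla F_{H,\theta}(v)=c(\tau,v)\,\mathbf n(\tau)-2\gamma^2|f_0'(v)|\,\tau+o(1)\tag{4.3}$$
as $\epsilon\to0$, uniformly in $v>0$ and $\|\tau\|\le1$.

(a) Multiply (4.3) by $\mathbf d'$, replace $v$ by $s(H)v$ and integrate with respect to $\rho$. By (4.2) and A.4, the result is at least
$$\int\chi_A\,d\rho-\frac{(1+\eta)\gamma^2\lambda}{2k_p^2(A)}+o(1).$$
Suppose that $\gamma^2<2k_p^2(A)\int\chi_Ad\rho/\lambda$. Then this expression is positive for small $\eta$ and $\epsilon$, and Lemma 2.2(b) gives $B_{\mathbf T}(\epsilon)\ge\gamma\sqrt\epsilon$. The last assertion follows by letting $p\to\infty$ and then $A\to\infty$.

(b) Take $\mathbf Z$ spherical Cauchy. Then $\chi_A(v)/\mu(v)\to(2/\pi)(A-1/A)$ both as $v\to0$ and as $v\to\infty$. In particular $\chi_A/\mu$ is bounded away from zero. By A.5, $|f_0'|/\mu$ is bounded. Hence $C_A=\sup_v|f_0'(v)|/\chi_A(v)$ is finite, and (D) shows that $C_A\to\max|f_0'|=\gamma_0^{-2}$ as $A\to\infty$.

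By Lemma 4.1, the remainder in (4.3) is now $o(1)\chi_A(v)$. Thus, wherever (4.2) holds,
$$\frac R\epsilon\,\mathbf d'\nabla F_{H,\theta}(v)\ge\chi_A(v)\left\{1-\frac{(1+\eta)\gamma^2C_A}{k_p^2(A)}+o(1)\right\}$$
uniformly in $v$. The conditions (4.2) are open in $\tau$, so Lemma 2.2(a) gives $\gamma(\mathbf T)\ge k_p(A)C_A^{-1/2}$. Take $\kappa_p=\gamma_0^{-1}\sup_Ak_p(A)C_A^{-1/2}$. ∎

Both limiting constants are sharp. By Theorem 2.2 of Yohai and Zamar (1992), the global minimizer has sensitivity $\gamma^{**}(\rho)$ under A.1–A.4, provided that $\psi$ or $f_0''$ is bounded and continuous. The loss with a single jump at a maximizer of $|f_0'|$ gives a locally admissible estimate with sensitivity $\gamma_0$.

COROLLARY 4.1. *Assume A.1, and let $\rho$ be absolutely continuous and satisfy A.3. For each $p$, let the carriers and the scale satisfy A.2 and A.4, and let $\mathbf T_p(H)$ be any element of $\mathcal S_\rho(H,s(H))$. Let $\rho_\beta$ be the loss with derivative (1.3). If $\gamma(\mathbf T_p)\le\gamma^{**}(\rho_\beta)$ for all $p$, then $V(\psi)\ge V(\psi_\beta)$.*

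PROOF. Theorem 4.1(a) gives $\gamma^{**}(\rho)\le\gamma^{**}(\rho_\beta)$. By Theorem 3.1 of Yohai and Zamar (1992), $\psi_\beta$ minimizes $V$ among the scores that are nonnegative on $(0,\infty)$ and satisfy this inequality. ∎

For normal errors, $\psi_\beta(v)=(v-\sqrt{2\pi}\,\beta e^{v^2/2})^+$ on $(0,\infty)$, which is concave where it is positive. For scores of this shape we can dispense with large $p$. The contamination comes from the following renewal argument.

LEMMA 4.2. *Let $h$ be Lipschitz on $[0,\infty)$, positive and concave on $(0,1)$, and zero elsewhere. There is a random variable $\xi\ge1$ such that*
$$\mathrm E\,\xi h(\xi w)=2(1-w)^+\int_0^1h\qquad\text{for all }w>0.$$

PROOF. Let $k=-h'(1-)>0$, and let $\nu$ be the finite measure $-h''$ on $(0,1)$. Then
$$h(w)=k(1-w)^+-\int(t-w)^+\,\nu(dt),\qquad w\ge0.$$
Setting $w=0$ shows that $t\,\nu(dt)/k$ is the law of a random variable $W\in(0,1)$. Hence
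$$h(w)=k\{(1-w)^+-\mathrm E(1-w/W)^+\},\qquad\int_0^1h=k(1-\mathrm EW)/2.$$
Let $\Pi_n$ be the product of the first $n$ terms of a sequence of independent copies of $W$, with $\Pi_0=1$. Since $\Pi_n\to0$, telescoping gives
$$\sum_{n\ge0}\mathrm E\,h(w/\Pi_n)=k(1-w)^+,\qquad w>0.$$
Define the law of $\xi$ by
$$\mathrm E\,\phi(\xi)=(1-\mathrm EW)\sum_{n\ge0}\mathrm E\,[\Pi_n\,\phi(1/\Pi_n)],\qquad\phi\ge0.$$
Its total mass is $(1-\mathrm EW)\sum_n(\mathrm EW)^n=1$. The choice $\phi(t)=t\,h(tw)$ proves the lemma. ∎

THEOREM 4.2. *Assume A.1, A.2 and A.4. Let $\psi$ be odd and Lipschitz, positive and concave on a bounded interval $(c_0,c_1)$ with $c_0\ge0$, and zero on the rest of $[0,\infty)$. Then, for every $p\ge1$, any $\mathbf T$ with $\mathbf T(H)\in\mathcal S_\rho(H,s(H))$ on $\mathcal H_\epsilon$ for small $\epsilon$ satisfies*
$$\gamma(\mathbf T)\ge\gamma^{**}(\rho).$$

PROOF. Put $L=c_1-c_0$ and apply Lemma 4.2 to $h(w)=\psi(c_0+Lw)$, for which $\int_0^1h=\rho(\infty)/L$. Fix $0<\eta<1/2$ and put $R=\gamma^{**}(\rho)\sqrt\epsilon$. Let $H^*$ be the law of
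$$\mathbf x=(L\xi/R,0,\dots,0)',\qquad y=c_0+L\xi(1-\eta).$$
Let $\theta=R\tau$ with $\|\tau\|<1-2\eta$. The residual of an outlier is $c_0+L\xi w$, where $w=1-\eta-\tau_1>\eta$. Therefore
$$\epsilon\,\mathrm E_{H^*}\psi(r_\theta)x_1=\frac{2\epsilon\rho(\infty)}R(\tau_1+\eta)^+=\lambda R\,(\tau_1+\eta)^+.$$

For $1/2\le s\le2$, only the values $\xi\le2c_1/(L\eta)$ contribute to $\mathrm E_{H^*}\psi(r_\theta/s)x_1$. So replacing $r_\theta$ by $r_\theta/s(H)$ changes the last display by $o(R)$, uniformly in $\tau$. For the same reason, $J_H$ can be differentiated under the expectation on this ball, and its local minimizers there solve (1.2).

By (4.1) and the identity (2.6) for $H_0$, we have $\mathrm E_{H_0}\psi(r_\theta/s(H))x_1=-\lambda R\tau_1+o(R)$. Thus
$$\frac1{\lambda R}\,\mathrm E_H\,\psi(r_\theta/s(H))\,x_1=(\tau_1+\eta)^+-\tau_1+o(1)\ge\eta+o(1),$$
uniformly on the ball. For small $\epsilon$ the ball contains no element of $\mathcal S_\rho(H,s(H))$, and so $B_{\mathbf T}(\epsilon)\ge(1-2\eta)R$. Let $\eta\to0$. ∎

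The last result shows that, without a condition on the shape of $\psi$, the dependence on $p$ in Theorem 4.1(a) cannot be removed.

THEOREM 4.3. *Let $p=1$ and assume A.1–A.3. Suppose that $\rho$ is continuously differentiable and $v\psi(v)\le K$ for all $v$. If $\gamma^2>12K/\lambda$ and $\epsilon$ is small, then for every $H\in\mathcal H_\epsilon$ the function $J_H(\cdot,1)$ has a local minimizer with $|\theta|<\gamma\sqrt\epsilon$.*

PROOF. Put $R=\gamma\sqrt\epsilon$ and suppose there is no local minimizer in $(-R,R)$. The continuous function $J_H(\cdot,1)$ then cannot exceed $J_H(0,1)$ both at a point of $[-R,0]$ and at a point of $[0,R]$. We may assume $J_H(R\tau,1)\le J_H(0,1)$ for $0\le\tau\le1$.

By (4.1), $\mathrm E_{H_0}\rho(r_\theta)-\mathrm E\rho(u)=\lambda\theta^2/2+o(\theta^2)$. The bound on $v\psi(v)$ gives $\rho(y)-\rho(r)\le K\log^+|y/r|$ for $y\ne0$, and the left side is nonpositive for $y=0$. Averaging over $\tau$, we get
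$$(1-\epsilon)\{\lambda R^2/6+o(R^2)\}\le\epsilon K\sup_z\int_0^1\log^+\frac1{|1-z\tau|}\,d\tau.$$
The integral is at most $1$ if $z\le1$, and at most $2/z$ if $z>1$. Hence $\gamma^2\le12K/\lambda+o(1)$, which is false for small $\epsilon$. ∎

REMARK 4.1. For $\rho(v)=1-(1+v^2)^{-\alpha}$ we can take $K=2\alpha$. When $p=1$, the sensitivity of the best root is then at most $\sqrt{12\alpha}\,\gamma^{**}(\rho)$, an arbitrarily small fraction of $\gamma^{**}(\rho)$. By Theorem 4.1(a), for each fixed $\alpha$ this gain disappears as $p\to\infty$.

**5. Some numerical results.** At the Gaussian model, the minimax bias $B_{\rm glob}(\epsilon)$ of residual admissible estimates is attained by a least quantile estimate (Yohai and Zamar, 1993). It is determined by
$$\sup_v\{\Gamma(v)-\Gamma(v/\sigma(B_{\rm glob}))\}=\epsilon/(1-\epsilon).$$
The difference in braces is the integral of $g(e^z)$ over an interval of length $\log\sigma(B_{\rm glob})$. Its maximum is therefore less than $g_0\log\sigma(B_{\rm glob})$, and $B_{\rm loc}<B_{\rm glob}$. Both functions are asymptotic to $(2\pi e)^{1/4}\sqrt\epsilon\approx2.03\sqrt\epsilon$ as $\epsilon\to0$.

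| $\epsilon$ | 0.05 | 0.10 | 0.20 | 0.30 | 0.40 | 0.50 |
|---|---|---|---|---|---|---|
| $B_{\rm loc}$ | 0.49 | 0.76 | 1.35 | 2.21 | 3.84 | 7.83 |
| $B_{\rm glob}$ | 0.49 | 0.77 | 1.37 | 2.39 | 5.29 | $\infty$ |

Table 1. Dimension-free bias bounds for stationary fits and for residual admissible estimates.

For $\epsilon\le0.2$, passing from global to local admissibility lowers the dimension-free minimax bias by less than two percent. For larger $\epsilon$, the first row is the exact bound for a fit chosen with knowledge of $\theta_0$, and we have not shown that an equivariant estimate can reach it. The exact bounds for a fixed finite $p$ also remain open, apart from the sensitivity in Theorem 4.2.
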